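# The Cost of Curvature in Penalty Perturbation: Tight Bounds for Secret Convex Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

In differentially private ADMM, each node releases the exact minimizer of its local loss plus a random penalty. The privacy bound of Zhang, Khalili and Liu (2018) contains a term proportional to the curvature $c_1$ of the loss, and adding noise does not reduce this term. Those authors also propose keeping the penalty parameter secret. We allow the whole penalty to be an arbitrary secret convex function and determine the best excess risk of the resulting release, up to universal constants. For $n$ smooth losses in dimension $d$, it is $c_1d/(n\varepsilon)$ under pure privacy. Under approximate privacy it is $\sqrt{c_1d\log(1/\delta)}/(n\varepsilon)$ in high dimension, and we give the full transition between the two rates. The lower bound shows that no secret convex penalty removes the cost of curvature. The upper bound removes the rank-one assumption from Gaussian objective perturbation. For private ADMM, we also find the exact total privacy loss with secret penalties, and show that Gaussian noise makes the curvature terms add in squares.

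## 1 Introduction

Distributed learning lets several parties train one model without pooling their records. In algorithms based on the alternating direction method of multipliers (ADMM), each party repeatedly minimizes a penalized local objective and sends the minimizer to its neighbors. A natural way to protect these messages is to randomize the objective. This is the objective perturbation method of Chaudhuri et al. (2011), which Zhang and Zhu (2017) applied to ADMM.

Zhang et al. (2018) bounded the privacy loss of the whole iterative process. Each iteration contributes two terms. One comes from the gradient of a record and shrinks as the noise grows. The other comes from its Hessian and does not. Their paper suggests three ways to go further: keeping the penalties secret, treating losses beyond classification, and using Gaussian noise. What these can achieve depends on whether the second term is real.

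Existing results do not settle this. The Gaussian analyses of Kifer et al. (2012) and Bassily et al. (2019) assume Hessians of rank one. Redberg et al. (2023, Theorem E.1) allow general Hessians, but their curvature term is linear in the dimension $d$, so the resulting risk bound is no better than under pure privacy. Other variants vary the ADMM parameters (Xiao et al., 2019), use a quadratic perturbation (Cortild and Cartis, 2026), or run gradient descent on the perturbed objective (Watkins and Arora, 2026). On the negative side, Chaudhuri and Sarwate (2009) show that linear perturbation fails for the hinge loss. We know of no lower bound on the cost of curvature that holds for every distribution of the penalty.

In this study we prove such a bound and match it. The penalty may be any random convex function that is independent of the data. We find the optimal excess risk as a function of sample size, dimension, curvature and both privacy parameters. A public quadratic penalty with linear noise attains it, so secret convex penalties gain at most a constant factor. We then derive the consequences for the total privacy loss of ADMM.

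Section 2 gives the setting. Section 3 treats a single release and Section 4 the iterative algorithm. Section 5 discusses the results and their limits, and Section 6 concludes. All proofs are in the supplementary material.

## 2 Preliminaries

### 2.1 Problem Formulation

We identify a record with its loss function $\ell$, so a dataset is a list $D=(\ell_1,\dots,\ell_n)$. The feasible set $\mathcal F$ is the closed Euclidean unit ball in Section 3 and $\mathbb R^d$ in Section 4.

***Assumption 1:*** Each record is twice continuously differentiable on $\mathbb R^d$. On $\mathcal F$ it satisfies
$$\|\nabla\ell\|\le1,\qquad 0\preceq\nabla^2\ell\preceq c_1I,\qquad \operatorname{rank}\nabla^2\ell\le r.$$

Classification losses $\mathscr L(yf^Tx)$ have $r=1$. General smooth losses correspond to $r=d$. The excess risk of $f\in\mathcal F$ is
$$\frac1n\sum_j\ell_j(f)-\min_{f'\in\mathcal F}\frac1n\sum_j\ell_j(f').$$
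The symbols $\asymp$ and $\gtrsim$ hide universal constants.

### 2.2 Differential Privacy

Two datasets are neighbors if one record is replaced. A mechanism is $(\varepsilon,\delta)$-private if its output laws $P,P'$ on any neighbors satisfy $P(S)\le e^\varepsilon P'(S)+\delta$ for all events $S$. We write $k=\log(1/\delta)$, with $k=\infty$ for pure privacy.

The Rényi divergence of order $1+s$ is $s^{-1}\log\mathbb E_P[(dP/dP')^s]$. Bounds on it add under adaptive composition, and a bound $\varrho$ implies $(\varrho+k/s,\delta)$-privacy (Mironov, 2017).

### 2.3 Private ADMM proposed in (Zhang et al., 2018)

There are $N$ nodes. Node $i$ has a set $\mathscr V_i$ of $V_i$ neighbors and a dataset $D_i$ of size $B_i$. With the quadratic regularizer, its objective is
$$O(f,D_i)=\frac C{B_i}\sum_{\ell\in D_i}\ell(f)+\frac\rho{2N}\|f\|^2,\qquad C,\rho>0.$$
Starting from $\lambda_i(0)=0$, the penalty perturbation (PP) method performs
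$$f_i(t)=\arg\min_f\Big\{O(f,D_i)+2\lambda_i(t-1)^Tf+\eta_i(t)\sum_{j\in\mathscr V_i}\Big\|f+\xi_i(t)-\frac{f_i(t-1)+f_j(t-1)}2\Big\|^2\Big\},\tag{1}$$
$$\lambda_i(t)=\lambda_i(t-1)+\frac\theta2\sum_{j\in\mathscr V_i}\big(f_i(t)-f_j(t)\big).$$
Here $\eta_i(t)\ge\theta>0$, and the independent noise $\xi_i(t)$ has density proportional to $e^{-\alpha_i(t)\|\xi\|}$. The attacker sees the transcript of all $f_i(t)$ with $0\le t\le T$. For classification losses, under a condition on $\theta$, Zhang et al. bound its pure privacy loss by
$$\max_i\sum_{t=1}^T\frac{C\,(1.4c_1+\alpha_i(t))}{\eta_i(t)V_iB_i}.\tag{2}$$

## 3 Convex Penalty Perturbation

### 3.1 Making the whole penalty private information

Update (1) adds a random quadratic to the local loss. We allow any convex function in its place.

**Definition 3.1.** A *convex penalty perturbation* draws a closed proper convex function $Q$ with domain in $\mathcal F$, independently of the data. It keeps $Q$ secret and releases
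$$\hat f\in\arg\min_f\Big\{\sum_{j=1}^n\ell_j(f)+Q(f)\Big\},$$
with any rule for breaking ties. Let $\mathcal E_r$ be the infimum, over all such $(\varepsilon,\delta)$-private mechanisms, of the worst-case expected excess risk under Assumption 1.

The definition covers secret scalar and matrix penalties, random constraint sets, nonsmooth penalties and any noise distribution. These may be combined with arbitrary dependence, and the law of $Q$ may depend on all parameters of the problem.

### 3.2 Accuracy Analysis

**Theorem 3.1.** Let $n\ge2$, $d\ge1$, $c_1\ge1$, $0<\varepsilon\le1$ and $0\le\delta\le n^{-2}$. Then
$$\mathcal E_d\asymp\min\Big\{1,\frac{c_1\Psi}{n\varepsilon}\Big\},\qquad \Psi=\min\Big\{d,\ \frac{k}{\log\big(1+\sqrt{c_1k/d}\big)}\Big\},\tag{3}$$
where $\Psi=d$ if $\delta=0$. Whenever the rate is below one, it is attained by $Q(f)=\frac\Lambda2\|f\|^2-b^Tf$ on $\mathcal F$, with public $\Lambda$. The noise $b$ is Gaussian or has density proportional to $e^{-a\|b\|}$.

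The formula has three regimes.

| Range of $k=\log(1/\delta)$ | Order of $c_1\Psi$ |
|---|---|
| $k\le d/c_1$ | $\sqrt{c_1dk}$ |
| $d/c_1\le k\le d\log(1+c_1)$ | $c_1k/\log(1+c_1k/d)$ |
| $k\ge d\log(1+c_1)$, including $\delta=0$ | $c_1d$ |

The cost of curvature also appears for losses of low rank.

**Corollary 3.1.** Under the same conditions, $\mathcal E_1\gtrsim\min\{1,c_1/(n\varepsilon)\}$. If $\delta=0$, then for every $1\le r\le d$,
$$\mathcal E_r\asymp\min\Big\{1,\frac{d+rc_1}{n\varepsilon}\Big\}.$$

The lower bound starts from the fact that an accurate minimizer must respond to the data in many directions. We give a record narrow, randomly placed stripes of high curvature in every coordinate. A minimizer that can move is more likely to stop on these stripes. The secret penalty may hide which directions are free, but the attacker only needs to count the stripes that were hit.

The upper bound rests on a cancellation. Earlier analyses bound the noise density ratio and the Jacobian ratio separately. For a Hessian of high rank both can be large while their product stays close to one. We compare that product with the density obtained from a weighted combination of the two differing records, which also integrates to one.

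## 4 Private ADMM with Secret Penalties

We now return to the whole transcript of PP. Define the relative curvature of one record by
$$\gamma_i(t)=\frac{Cc_1}{B_i\big(\rho/N+2\eta_i(t)V_i\big)}.$$

***Assumption 2:*** Each node secretly draws its sequence $(\eta_i(t))_{t\le T}$ from an arbitrary law on $[\theta,\infty)^T$. The initial iterates have an everywhere positive joint density. The sequences of different nodes, the initial iterates and the noise are mutually independent, and none depends on the data.

**Theorem 4.1.** Let $d\ge2$. Under Assumptions 1 and 2, the smallest $\beta$ for which the transcript of PP is $(\beta,0)$-private is
$$\beta=\max_i\ \operatorname*{ess\,sup}_{\eta_i}\ \sum_{t=1}^T\Big[\frac{C\alpha_i(t)}{\eta_i(t)V_iB_i}+r\log\big(1+\gamma_i(t)\big)\Big].\tag{4}$$
For $r=1$, this remains the worst case over classification losses with $|\mathscr L'|\le1$, $0<\mathscr L''\le c_1$ and $\|x\|\le1$.

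The upper bound in (4) is the usual density calculation. The content is the lower bound: a secret random schedule has the same loss as the worst schedule in its support, announced publicly. For large penalties and $r=1$, the coefficient $1.4$ in (2) can be lowered to $1/2$ and no further. For general losses the curvature term must be multiplied by the rank.

Gaussian noise behaves differently.

**Theorem 4.2.** Under Assumption 1, run PP with fixed penalties, data-independent initial iterates and $\xi_i(t)\sim\mathcal N(0,\sigma_i(t)^2I)$. Put
$$S=\max_i\sum_{t=1}^T\Big[\Big(\frac{C}{\eta_i(t)V_iB_i\sigma_i(t)}\Big)^2+8r\gamma_i(t)^2\Big],\qquad\bar\gamma=\max_{i,t}\gamma_i(t).$$
For $0<s\le1/(2\bar\gamma)$, the Rényi divergence of order $1+s$ between neighboring transcripts is at most $(1+s)S/2$. Hence, for every $0<\delta<1$, the transcript is $(\beta,\delta)$-private with
$$\beta=S/2+\sqrt{2Sk}+2\bar\gamma k.$$

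## 5 Discussion

### 5.1 Higher accuracy

For general smooth losses, the bound of Redberg et al. (2023, Theorem E.1) contains the term $-d\log(1-c_1/\Lambda)$. It requires $\Lambda\gtrsim c_1d/\varepsilon$ and so yields risk of order $c_1d/(n\varepsilon)$. When $c_1k\le d$, Theorem 3.1 improves this to $\sqrt{c_1dk}/(n\varepsilon)$.

Unrestricted private mechanisms attain $O(\min\{d,\sqrt{dk}\}/(n\varepsilon))$ for every $c_1$ (Bassily et al., 2014; 2019). Objective perturbation therefore matches them at bounded curvature, whatever the rank. At large curvature, and while the risk is nontrivial, every convex penalty loses a factor $\sqrt{c_1}$ in the first regime of the table and $c_1$ in the last.

### 5.2 Stronger privacy

Under pure privacy, large penalties incur a curvature cost proportional to $r\sum_t1/\eta_i(t)$. With Gaussian noise, the corresponding square-root term is proportional to $\big(rk\sum_t1/\eta_i(t)^2\big)^{1/2}$. For linearly increasing penalties the first quantity diverges with $T$, while the second stays bounded.

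### 5.3 Generalization & comparison

Convexity of $Q$ is essential to the lower bound. A penalty with independent, suitably scaled negative Gumbel values on a finite net, and value $+\infty$ elsewhere, implements the exponential mechanism. Its risk does not depend on $c_1$.

Theorem 3.1 concerns an exact minimizer that is both released and used as the estimate. It does not cover added output noise or arbitrary processing of several releases, and its constants are not optimized. Theorem 4.1 concerns worst-case privacy, so secret penalties may still hinder a particular inference attack.

Two ideas in the proofs have earlier sources. The pairing of a Gaussian shift with its Jacobian goes back to Ramer (1974); see also Üstünel and Zakai (2000). Deriving responsiveness from accuracy by integration by parts is familiar from Stein (1981) and from the score attack of Cai et al. (2023).

## 6 Conclusions

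We determined the best accuracy of objective perturbation over all secret convex penalties. Curvature has an unavoidable cost, and a public quadratic penalty is optimal up to constants. In private ADMM, hiding the penalty parameters leaves the pure privacy loss unchanged, while Gaussian noise reduces its dependence on both the rank and the number of iterations.

# Supplementary Material

## A. Density of a Perturbed Minimizer

Let $\Phi$ be closed, proper and $\Lambda$-strongly convex, with domain in $\mathcal F$. The map
$$\pi(z)=\arg\min_f\{\Phi(f)-z^Tf\}=\nabla\Phi^*(z)$$
is $1/\Lambda$-Lipschitz. Its derivative $J(z)$ exists almost everywhere and is symmetric, with $0\preceq J\preceq I/\Lambda$.

Call a $C^2$ function $q$ *admissible* if, on $\mathcal F$, its Hessian is bounded and satisfies $\nabla^2q\succeq-\Lambda'I$ for some $\Lambda'<\Lambda$. Put $K_q=J^{1/2}\nabla^2q(\pi(z))J^{1/2}$.

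**Lemma A.1.** Let $q$ be admissible and let $b$ have density $\nu$. The minimizer of $\Phi(f)+q(f)-b^Tf$ equals $\pi(z)$, where $z$ is the unique solution of $z+\nabla q(\pi(z))=b$. The vector $z$ has probability density
$$p_q(z)=\nu\big(z+\nabla q(\pi(z))\big)\det(I+K_q).$$

*Proof.* The function $\Phi+q$ is strongly convex. The unique minimizer is characterized by $b-\nabla q(f)\in\partial\Phi(f)$, that is, by $f=\pi(b-\nabla q(f))$. Hence the Lipschitz map $z\mapsto z+\nabla q(\pi(z))$ is a bijection, with inverse $b\mapsto b-\nabla q(f)$. Its Jacobian determinant is $\det(I+\nabla^2q\,J)=\det(I+K_q)>0$. The area formula gives the density. ∎

Now fix neighbors that differ in records $\ell,\ell'$, and include the common records in $\Phi$. Both outputs are obtained through the same map $\pi$, so it suffices to control
$$Z=\log(p_\ell/p_{\ell'}).$$
Write $K=K_\ell$, $K'=K_{\ell'}$ and $\gamma=c_1/\Lambda$. Both matrices are positive semidefinite, with norm at most $\gamma$ and rank at most $r$. In particular, if $\nu\propto e^{-a\|b\|}$, then
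$$|Z|\le2a+r\log(1+\gamma).\tag{5}$$

For $\nu=\mathcal N(0,\sigma^2I)$, write $u_q=\nabla q(\pi(z))/\sigma$.

**Lemma A.2.** For Gaussian noise and $0<s\le1/(2\gamma)$, almost everywhere,
$$Z\le\frac1s\log\frac{p_{\ell+s(\ell-\ell')}}{p_\ell}+\frac{1+s}2W,\qquad W=\|u_\ell-u_{\ell'}\|^2+4\gamma\operatorname{tr}(K+K').\tag{6}$$

*Proof.* Fix $z$. For $y\in[-1,s]$, the function $\ell+y(\ell-\ell')$ is admissible and $I+K+y(K-K')\succeq I/2$. So $\varphi(y)=\log p_{\ell+y(\ell-\ell')}(z)$ satisfies
$$-\varphi''(y)\le\|u_\ell-u_{\ell'}\|^2+4\|K-K'\|_F^2\le W.$$
The last step uses $\operatorname{tr}(KK')\ge0$, $K^2\preceq\gamma K$ and $K'^2\preceq\gamma K'$. Thus $\varphi(y)+Wy^2/2$ is convex. Comparing its slopes on $[-1,0]$ and $[0,s]$ gives (6), because $Z=\varphi(0)-\varphi(-1)$. ∎

## B. Proof of Theorem 3.1: Upper Bound

We first record two facts about the rate. The product $c_1\Psi$ is nondecreasing in $c_1$. Also,
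$$\Psi\ge1\quad\text{whenever }c_1\le n,\tag{7}$$
because $k\ge2\log n$ gives $\sqrt{c_1k/d}\le\sqrt k\,e^{k/4}\le e^k-1$.

The constant output $0$ has risk at most one, so we may assume $c_1\Psi<n\varepsilon$. By the two facts, this forces $c_1<n$ and $\Psi\ge1$.

Take $Q(f)=\frac\Lambda2\|f\|^2-b^Tf$ on $\mathcal F$, with $\mathbb E\|b\|\le\Lambda$. Comparing $\hat f$ with an empirical minimizer bounds the expected excess risk by
$$\frac{\Lambda/2+2\mathbb E\|b\|}{n}\le\frac{5\Lambda}{2n}.$$
It remains to obtain privacy with $\Lambda=O(c_1\Psi/\varepsilon)$.

**Pure privacy.** Let $\nu\propto e^{-d\|b\|/\Lambda}$, so that $\mathbb E\|b\|=\Lambda$. By (5), it suffices to take
$$\Lambda=(2d+rc_1)/\varepsilon.\tag{8}$$
This settles the case $\Psi=d$.

**Gaussian noise.** Otherwise put $m=d/c_1$ and $x=\sqrt{k/m}$, so that
$$\Psi=\frac{k}{\log(1+x)}\ge\sqrt{km}.$$
Take $\Lambda=C_0c_1\Psi/\varepsilon$ with a universal $C_0\ge1$, and $\sigma=\Lambda/\sqrt d$. Then $\gamma\le\gamma\Psi=\varepsilon/C_0\le1$.

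Draw $z\sim p_\ell$. The vector $w=z/\sigma+u_\ell$ is standard Gaussian. Since $e^{-2k}\le\delta/3$, Gaussian concentration gives $\|w\|\le\sqrt d+2\sqrt k$ except with probability $\delta/3$. Each $u\in\{u_\ell,u_{\ell'}\}$ has norm at most $\gamma\sqrt d/c_1$. On this event, using $c_1\ge1$,
$$\|u\|^2\le\gamma^2m,\qquad|w^Tu|\le\gamma\big(m+2\sqrt{km}\big).\tag{9}$$

For any fixed $q$ with $\ell+q$ admissible, the ratio $p_{\ell+q}/p_\ell$ has mean one. By Markov's inequality, except with probability $\delta/3$,
$$\log\frac{p_{\ell+q}}{p_\ell}=-w^Tu_q-\frac{\|u_q\|^2}2+\log\frac{\det(I+K+K_q)}{\det(I+K)}\le2k.\tag{10}$$
We use (10) at most twice.

First take $\vartheta=\max\{1,x\}$ and $q=\frac\vartheta{2\gamma}(\ell+\ell')$. The matrix
$$M=(I+K)^{-1/2}(K+K')(I+K)^{-1/2}$$
has eigenvalues in $[0,2\gamma]$ and trace at least $\operatorname{tr}(K+K')/2$. By concavity of the logarithm, the determinant term in (10) is at least $\frac{\operatorname{tr}M}{2\gamma}\log(1+\vartheta)$. By (9) and $k=x^2m$, the other terms are $O(\vartheta^2m)$. Therefore
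$$\operatorname{tr}(K+K')=O\Big(\frac{\gamma\vartheta^2m}{\log(1+\vartheta)}\Big).\tag{11}$$

If $x\ge1$, the right side of (11) is $O(\gamma\Psi)$, and $m\le\sqrt{km}\le\Psi$. By (9),
$$Z\le|w^T(u_\ell-u_{\ell'})|+\tfrac12\|u_\ell-u_{\ell'}\|^2+\operatorname{tr}K=O(\gamma\Psi).$$

If $x<1$, then (9) and (11) give $W=O(\gamma^2m)$. Take $s=x/(2\gamma)$, and apply (10) with $q=s(\ell-\ell')$. Lemma A.2 gives
$$Z\le\frac{2k}s+\frac{1+s}2W=O\big(\gamma\sqrt{km}+\gamma^2m\big)=O(\gamma\Psi),$$
where we used $\gamma^2m\le(\gamma\Psi)^2\le\gamma\Psi$.

For large enough $C_0$, both cases give $Z\le\varepsilon$ with probability at least $1-\delta$. This holds for every ordered pair of neighbors, so the mechanism is $(\varepsilon,\delta)$-private. ∎

## C. Proof of Theorem 3.1: Lower Bound

Fix the universal constants
$$\Gamma=e^{34},\qquad p_0=(200\Gamma)^{-2},\qquad n_0=e^{1/p_0}.$$

**Step 1: Boundary cases.** Let $g_0=\min\{n,\lceil1/(8\varepsilon)\rceil\}$. Consider the two datasets with $g_0$ records equal to $e_1^Tf$, or $g_0$ records equal to $-e_1^Tf$, and all other records zero. Their output laws are within total variation $g_0(1-e^{-\varepsilon}+\delta)\le0.9$. On one of them, the first coordinate of the output fails to have the correct sign with probability at least $1/20$. Thus $\mathcal E_d\ge g_0/(20n)$, which proves the bound when $n\varepsilon\le n_0$.

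Assume from now on that $n\varepsilon>n_0$. The quantity $\mathcal E_d$ is nondecreasing in $c_1$, and by (7) the rate in (3) equals one at $c_1=n\varepsilon$. We may therefore also assume $c_1\le n\varepsilon$.

**Step 2: Parameters.** Put $g=\lceil1/\varepsilon\rceil\le n/2$, $p=p_0/c_1$, $\mu=pd$ and
$$\tau_0=\frac1{100}\min\Big\{d,\ \frac k{\log(1+\sqrt{k/\mu})}\Big\},$$
with $\tau_0=d/100$ if $\delta=0$. Concavity of the logarithm gives $\tau_0\ge\sqrt{p_0}\,\Psi/100$. Since $k\ge1/p_0$ and $\mu/p_0\le d^2$, we also have
$$\tau_0\ge\tfrac1{100}\min\{d,\sqrt{k\mu}\}\ge2\Gamma\sqrt\mu.$$

Let $j=\lceil\mu+\tau_0\rceil$ if $\tau_0\ge1$, and $j=1$ otherwise. In the second case $\mu<1/4$. In both cases $j\le d$, and $\tau=j-\mu$ satisfies $\tau\ge\max\{1,\tau_0\}/2$. Define
$$\gamma=\Gamma/\tau,\qquad h=\min\{gc_1/\gamma,\ n/4\}.$$
These choices give
$$\mu\gamma^2\le1,\qquad\gamma p\le1,\qquad h\gtrsim\min\{c_1\Psi/\varepsilon,\ n\}.\tag{12}$$
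We show that every private convex penalty perturbation has worst-case risk greater than $h/(32n)$.

**Step 3: A binomial tail.** We claim that
$$P_0:=\Pr[\operatorname{Bin}(d,p)\ge j]>g\delta.\tag{13}$$
This is immediate if $\delta=0$. If $\tau_0<1$, then
$$P_0\ge p\ge\frac{p_0}{n\varepsilon}>\frac2{n^2\varepsilon}\ge g\delta.$$

In the remaining case let $q=j/d$. A binomial variable with integer mean has that mean as its median (Kaas and Buhrman, 1980), so $\Pr[\operatorname{Bin}(d,q)\ge j]\ge1/2$. Data processing for relative entropy gives
$$\log(1/P_0)\le2d\,\mathrm{kl}(q\|p)+\log4,$$
where $\mathrm{kl}$ is the Bernoulli relative entropy. From $\log y\le y-1$ and $q-p\le\log(q/p)$,
$$\mathrm{kl}(q\|p)\le(q-p)\log\frac qp+\frac{(q-p)^2}{1-p}\le3(q-p)\log\frac qp.$$
Put $y=\sqrt{k/\mu}$. Then $\tau\le2\tau_0\le k/(50\log(1+y))$, and hence $\tau/\mu\le y(1+y)$. It follows that
$$2d\,\mathrm{kl}(q\|p)\le6\tau\log(1+\tau/\mu)\le12\tau\log(1+y)\le k/4.$$
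Thus $P_0\ge\delta^{1/4}/4>\delta^{1/2}\ge g\delta$, which proves (13).

**Step 4: The datasets.** Fix a small period $\kappa>0$. On the circle $\mathbb R/\kappa\mathbb Z$, choose an arc $\mathcal I$ of relative length $p$. Let $\chi$ be the tent function of height one supported on $\mathcal I$, so that its mean is $p/2$. Let $\psi$ be a periodic $C^2$ function with $\psi''=\chi-p/2$. Then $|\psi'|\le\kappa$.

Put $A=\gamma h/g\le c_1$. For $\|v\|\le1/2$ and a phase vector $\omega\in(\mathbb R/\kappa\mathbb Z)^d$, define
$$\ell_v(f)=\frac{Ap}4\|f-v\|^2,\qquad\ell_{v,\omega}(f)=\ell_v(f)+A\sum_{i=1}^d\psi(f_i-\omega_i).$$
The Hessian of $\ell_{v,\omega}$ is $A\operatorname{diag}(\chi(f_i-\omega_i))$. Both gradients have norm at most $p_0+c_1\sqrt d\,\kappa$ on $\mathcal F$. For small $\kappa$, both functions satisfy Assumption 1.

Let $D_v$ contain $g$ copies of $\ell_v$, and let $D_{v,\omega}$ contain $g$ copies of $\ell_{v,\omega}$. Complete both with $n-g$ copies of
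$$\frac{h(1-\gamma p/2)}{2(n-g)}\|f-v\|^2,$$
which is a valid record because $h\le n/4$. The total losses of the two datasets are
$$\frac h2\|f-v\|^2\qquad\text{and}\qquad\frac h2\|f-v\|^2+\gamma h\sum_i\psi(f_i-\omega_i).$$
Both are strongly convex. Draw $v$ uniformly from the ball of radius $1/2$ and $\omega$ uniformly from the torus, independently of each other and of $Q$.

**Step 5: Accuracy forces the minimizer to move.** On $D_v$ the output is the proximal point
$$\Pi(v)=\arg\min_f\Big\{\frac h2\|f-v\|^2+Q(f)\Big\}.$$
The map $\Pi$ is defined on all of $\mathbb R^d$ and is the $1$-Lipschitz gradient of a convex function. In this appendix $J$ denotes its derivative, so $0\preceq J\preceq I$ almost everywhere.

Suppose the worst-case risk is at most $h/(32n)$. Then $\mathbb E_Q\|\Pi(v)-v\|\le1/4$ for every $\|v\|\le1/2$. The ball of radius $1/2$ has surface-to-volume ratio $2d$. Applying the divergence theorem to $\Pi(v)-v$ gives
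$$\mathbb E_{Q,v}\operatorname{tr}J(v)\ge d-2d\cdot\tfrac14=d/2.\tag{14}$$

**Step 6: The law of the relative phase.** Let $\phi=\hat f-\omega$ on the torus. Let $E$ be the event that at least $j$ coordinates of $\phi$ lie in $\mathcal I$. On $D_v$ the output is independent of $\omega$, so $\phi$ is uniform and $E$ has probability $P_0$.

Let $P_1$ be the probability of $E$ on $D_{v,\omega}$. The datasets differ in $g$ records and $g\varepsilon\le2$. Apply group privacy for each fixed $(v,\omega)$, average, and use (13):
$$P_1\le e^2(P_0+g\delta)<2e^2P_0.\tag{15}$$

We now compute $P_1$. The output on $D_{v,\omega}$ is the unique solution of $\hat f=\Pi(v-\gamma\psi'(\hat f-\omega))$, where $\psi'$ acts coordinatewise. For fixed $Q$ and $v$, the map $\omega\mapsto\phi$ is therefore a bijection with inverse
$$\omega=\Pi(v-\gamma\psi'(\phi))-\phi.$$
This inverse is Lipschitz and respects the period lattice, so it is also a bijection of the torus. By Fubini's theorem, $\Pi$ is differentiable at $v-\gamma\psi'(\phi)$ for almost every $(v,\phi)$. The area formula gives
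$$\frac{P_1}{P_0}=\mathbb E\det\big(I+J(v-\gamma\psi'(\phi))\,\Sigma\big),\qquad\Sigma=\operatorname{diag}(\gamma\psi''(\phi_i)).\tag{16}$$
Here and below, $\phi$ is uniform on $E$ and independent of $(Q,v)$.

**Step 7: Bounding the determinant.** For $0\preceq J\preceq I$ and diagonal $\Sigma\succ-I$,
$$\log\det(I+J\Sigma)\ge\sum_iJ_{ii}\log(1+\Sigma_{ii}).\tag{17}$$
To see this, take an orthonormal eigenbasis $(x_a)$ of $J^{1/2}\Sigma J^{1/2}$ and put $w_{ai}=(J^{1/2}x_a)_i^2$. The eigenvalues are $\sum_iw_{ai}\Sigma_{ii}$, with $\sum_iw_{ai}\le1$ and $\sum_aw_{ai}=J_{ii}$. Apply concavity of $\log(1+\cdot)$ to each eigenvalue and sum over $a$.

Put $G=\mathbb E\sum_i\log(1+\Sigma_{ii})$. The event $E$ is symmetric, so each coordinate contributes $G/d$. For $0\le\chi\le1$,
$$\log\big(1+\gamma(\chi-p/2)\big)\ge\chi\log(1+\gamma)+\log(1-\gamma p/2).$$
Moreover $\mathbb E\sum_i\chi(\phi_i)\ge j/2=(\mu+\tau)/2$. We use $\log(1+\gamma)\ge\gamma-\gamma^2/2$, and $\log(1-y)\ge-y-y^2$ for $0\le y\le1/2$, to obtain
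$$G\ge\frac\tau2\log(1+\gamma)-\frac{\mu\gamma^2}2\ge\frac14\log(1+2\Gamma)-\frac12\ge8.$$
The middle step uses (12), $\tau\ge1/2$, and the fact that $\tau\log(1+\Gamma/\tau)$ increases with $\tau$.

Apply Jensen's inequality and (17) to (16). The shift $\gamma\psi'(\phi)$ has length at most $\gamma\sqrt d\,\kappa$. Since $0\le J_{ii}\le1$, removing the shift changes $\mathbb E_{Q,v}J_{ii}$ by at most the total variation distance between the uniform law of $v$ and its translate. This tends to zero with $\kappa$, uniformly in $Q$ and $\phi$. The numbers $\log(1+\Sigma_{ii})$ are bounded independently of $\kappa$, so we can fix $\kappa$ to make the total error at most one. By (14),
$$\log\frac{P_1}{P_0}\ge\frac Gd\,\mathbb E\operatorname{tr}J(v)-1\ge3.$$
This contradicts (15). The risk therefore exceeds $h/(32n)$, and (12) completes the proof. The period $\kappa$ was chosen independently of $Q$, so one family of losses is hard for every penalty. ∎

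## D. Proof of Corollary 3.1

Consider records that depend only on the first $r$ coordinates. Those coordinates of $\hat f$ form a convex penalty perturbation in dimension $r$, with penalty $\tilde Q(x)=\min_yQ(x,y)$. This function is convex, and it is closed because $\mathcal F$ is compact. Privacy and excess risk are preserved.

Theorem 3.1 in dimension $r$ gives $\mathcal E_r\gtrsim\min\{1,rc_1/(n\varepsilon)\}$ when $\delta=0$. Together with (7) and monotonicity in $c_1$, it gives the claim for $r=1$ and general $\delta$.

Bassily et al. (2014) prove that every $(\varepsilon,0)$-private algorithm has worst-case expected excess risk $\Omega(\min\{1,d/(n\varepsilon)\})$ for $1$-Lipschitz linear losses on the unit ball. This supplies the term $d$. The matching upper bound follows from (8). ∎

## E. Proof of Theorem 4.1

**Upper bound.** Fix the penalties and the past transcript, and multiply the objective in (1) by $B_i/C$. The update then has the form of Appendix A, with
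$$\Lambda=\frac{B_i}C\Big(\frac\rho N+2\eta_i(t)V_i\Big),\qquad b=-\frac{2\eta_i(t)V_iB_i}C\,\xi_i(t).\tag{18}$$
By (5), its loss is at most the summand in (4). The conditional laws at the other nodes do not change. Summing over $t$ and mixing over the penalties proves the upper bound.

**Lower bound.** Fix a node and drop its index. Put $C'=C/B$, $\rho'=\rho/N$ and $x_t=1/(2\eta(t)V)$. The random vector $x$ has compact support $\mathcal X$. The sum in (4) is the continuous function
$$H(x)=\sum_t\Big[2C'\alpha(t)x_t+r\log\Big(1+\frac{C'c_1x_t}{1+\rho'x_t}\Big)\Big].$$
Let $x^*$ maximize $H$ on $\mathcal X$.

By Assumption 2, the transcript density is the initial density times one factor for each node. Up to a constant that is independent of the data, the factor of our node is
$$\mathbb E_x\prod_t e^{-\alpha(t)\|f(t)-\bar f(t-1)+x_t(\nabla O(f(t))+2\lambda(t-1))\|}\det\big(I+x_t\nabla^2O(f(t))\big),\tag{19}$$
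where $\bar f$ is the average of the midpoints in (1). These factors are positive and continuous. Hence the log-ratio of (19) for two neighbors, at any single transcript, is a lower bound on $\beta$.

For large $M$, define
$$U_0=Me_2,\qquad(1+\rho'x_t^*)U_t=U_{t-1}-e_1.$$
Consider the transcript in which every node announces $LU_t$ at time $t$, for large $L$. All dual variables are then zero.

Let the common records be zero and let $\ell'(f)=-f_1$. For small $\zeta>0$, let
$$\ell(f)=(1-\zeta)f_1+\sum_{a\le r}\psi_a(f_a).$$
Choose each $\psi_a$ with $|\psi_a'|\le\zeta/\sqrt r$ and $0\le\psi_a''\le c_1$, and with $\psi_a''=c_1$ at the $a$-th coordinates of $LU_1,\dots,LU_T$. Sufficiently narrow bumps in $\psi_a''$ achieve this.

The vector inside the norm in (19) equals $LY_t(x)$ plus $x_tC'$ times the gradient of the differing record, where
$$Y_t(x)=-e_1+\rho'(x_t-x_t^*)U_t.$$
The ratio of (19) for $\ell$ and $\ell'$ is the average of the ratios at fixed $x$, under the posterior law of $x$ for $\ell'$. Relative to the prior, this posterior has weight
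$$\exp\Big(-L\sum_t\alpha(t)\|Y_t(x)\|+O(1)\Big).$$
In this appendix, implied constants may depend on everything except $L$, $M$ and $\zeta$. Since $x^*\in\mathcal X$ and $Y_t(x^*)=-e_1$, as $L\to\infty$ the posterior concentrates on the set where
$$\sum_t\alpha(t)\|Y_t(x)\|\le\sum_t\alpha(t)+1/M.\tag{20}$$

The second coordinate of $U_t$ is a fixed positive multiple of $M$, and its first coordinate does not depend on $M$. So (20) forces $x_t=x_t^*+O(1/M)$. The first coordinate of each $Y_t$ is then $-1+O(1/M)$. Using (20) again gives $Y_t=-e_1+O(M^{-1/2})$.

On this set, as $L\to\infty$, the norm in (19) for $\ell'$ exceeds that for $\ell$ by $2C'x_t^*+O(\zeta+M^{-1/2})$. The determinant ratio is
$$\Big(1+\frac{C'c_1x_t}{1+\rho'x_t}\Big)^r.$$
Letting $L\to\infty$, then $M\to\infty$ and $\zeta\to0$, gives $\beta\ge H(x^*)$.

For the last claim, let $r=1$ and write $\ell(f)=\mathscr L(f_1)$. The first coordinates of $U_1,\dots,U_T$ are negative. We can therefore choose $\mathscr L''$ positive everywhere and at most $\zeta$ on the positive axis. Replace $\ell'$ by $\mathscr L(-f_1)$, which is the same feature with the opposite label, and give all common records the feature zero. The estimates above change by $O(\zeta)$. ∎

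## F. Proof of Theorem 4.2

Fix the past transcript and use the scaling (18). The quantity $W$ in Lemma A.2 satisfies
$$W\le W_t:=\Big(\frac C{\eta_i(t)V_iB_i\sigma_i(t)}\Big)^2+8r\gamma_i(t)^2.$$
Multiply (6) by $s$, exponentiate, and integrate against $p_\ell$. Since $p_{\ell+s(\ell-\ell')}$ integrates to one,
$$\frac1s\log\mathbb E_{p_\ell}e^{sZ}\le\frac{1+s}2W_t.$$
Adaptive composition gives the bound $(1+s)S/2$. Finally, take $s=\min\{\sqrt{2k/S},\,1/(2\bar\gamma)\}$. Then
$$\frac{1+s}2S+\frac ks\le\frac S2+\sqrt{2Sk}+2\bar\gamma k.\qquad∎$$
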